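\documentclass[11pt]{amsart}
\usepackage{fullpage,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\PD}{{\rm PD}}
\newcommand{\mlt}{{\rm mlt}}
\newcommand{\pa}{{\rm pa}}
\newcommand{\Mat}{\operatorname{Mat}}
\newcommand{\GL}{\operatorname{GL}}

\title{Maximum likelihood thresholds for graphical matrix normal models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We extend the Derksen--Makam sample size theorem for real and complex matrix normal models to Kronecker factors that are graphical models. When one factor is given by an $r$-tree, for instance a concentration matrix of bandwidth $r$, we find the exact number of samples needed for an almost surely bounded likelihood. Apart from an explicit boundary family, the same number is the threshold for existence and for uniqueness of the maximum likelihood estimate. For two arbitrary directed acyclic graphs, we give a combinatorial formula that determines the boundedness threshold to within one sample. In this generality, almost sure boundedness implies almost sure existence if the two dimensions are coprime. Without coprimality, the two thresholds can be arbitrarily far apart.
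\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

When a covariance matrix is estimated from few samples, the likelihood may be unbounded, may fail to attain its supremum, or may attain it more than once. It is a basic problem to find the sample sizes at which these failures stop.

For matrix-valued data, a standard model takes the covariance to be the Kronecker product of a row factor and a column factor. After work of several authors \cite{ST,DKH,AKRS}, Derksen and Makam \cite{DM} solved the problem when one factor is unrestricted and the other is unrestricted or diagonal. Their result was extended to any number of unrestricted factors by Derksen, Makam and Walter \cite{DMW}, and to a block diagonal factor by Franks and Makam \cite{FM}. All of these models come from reductive groups, so that the three questions become questions about stability in invariant theory \cite{AKRS}.

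Often the rows are indexed by times or locations, and one imposes conditional independences on them through a graph. The same may be done for the columns. For vector-valued data, the threshold is the clique number if the graph is chordal \cite{Buhl}, and one more than the largest in-degree if it is a directed acyclic graph (DAG) \cite{DFKP}. For a Kronecker product of two DAG models, the best general sufficient conditions that we know are those inherited from the unrestricted model. Zhan and Katzfuss \cite[Theorem~2]{ZK} prove that more than $p/q+q/p$ samples of size $p\times q$ suffice for existence, whatever the graphs. They observe that sparse graphs need far fewer in practice. These models are in general not group models, and the dictionary of \cite{AKRS} does not apply to them.

\subsubsection*{\bf Summary of results}
We determine how the threshold depends on the graphs. Theorem~\ref{main} gives an exact answer for a family of models whose two extremes are the two models of \cite{DM}. Theorem~\ref{general} treats all pairs of DAGs, with an error of at most one sample. We also find that the conjecture of Drton, Kuriki and Hoff \cite{DKH}, proved in \cite{DM}, extends to all pairs of DAGs of coprime sizes but not to all pairs.

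\subsection{Graphical matrix normal models}
Let $K=\R$ or $\C$, and write $[p]=\{1,\dots,p\}$. Let $G$ be a DAG on $[p]$, numbered so that every arrow $j\to i$ has $j<i$. Let $\pa(i)$ be the set of parents of $i$. Let $\A(G)$ be the set of invertible matrices $A$ with $A_{ij}=0$ unless $j\in\pa(i)\cup\{i\}$. Given a second DAG $H$ on $[q]$, we consider the centered Gaussian model with concentration matrices
$$
\M(G,H)=\{A^\dag A\otimes B^\dag B\mid A\in\A(G),\ B\in\A(H)\}.
$$
This is a closed subset of the positive definite cone $\PD_{pq}$. For samples $Y=(Y_1,\dots,Y_m)\in\Mat_{p,q}^m(K)$, the log-likelihood is, up to constants,
\begin{equation}\label{lik}
l_Y=mq\log|\det A|+mp\log|\det B|-\frac12\sum_{t=1}^m\|AY_tB^\top\|^2 .
\end{equation}
A maximum likelihood estimate (MLE) is a global maximizer of $l_Y$ in the model. We call $l_Y$ \emph{proper} if all its superlevel sets in the model are compact. A proper $l_Y$ attains its maximum on every non-empty closed submodel.

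``Almost surely'' and ``with positive probability'' refer to Lebesgue measure. As in \cite{DM}, the thresholds $\mlt_b\le\mlt_e\le\mlt_u$ are the least sample sizes from which on, almost surely, $l_Y$ is bounded above, an MLE exists, and a unique MLE exists.

If $H$ is complete, the column factor is unrestricted. We then write $\M(G,q)$ and may use any $B\in\GL_q$. If $G$ is complete too, we get the matrix normal model $\M(p,q)$. Throughout, we put
$$
d=\gcd(p,q),\qquad \Delta=p^2+q^2-mpq .
$$

\begin{theorem}[{\cite[Theorem~1.2]{DM}}]\label{dm}
In $\M(p,q)$, a unique MLE exists almost surely if $\Delta<0$. If $\Delta\in\{0,d^2\}$, an MLE exists almost surely, and it is almost surely unique exactly when $d=1$. Otherwise $l_Y$ is always unbounded.
\end{theorem}

\subsection{Exact thresholds for $r$-trees}
Call $G$ \emph{perfect} if each $\pa(i)$ is a clique. The matrices $A^\dag A$ are then exactly the positive definite matrices that vanish at the non-edges of $G$. For $0\le r\le p-1$, an \emph{$r$-tree} is a perfect DAG with $|\pa(i)|=\min(i-1,r)$ for all $i$. The cases $r=0$, $r=1$ and $r=p-1$ give diagonal, tree-structured and unrestricted row factors. Concentration matrices of bandwidth $r$ give an example for every $r$.

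The range $mp\le q$ is elementary. If $mp<q$, the samples have a common kernel vector, and $l_Y$ is unbounded on $\M(G,q)$. If $mp=q$, then almost surely the maximum of \eqref{lik} over $B$ is attained and is independent of $A$. An MLE then exists, and is unique only if $p=1$.

Suppose that $mp>q$ and $\Delta\ge0$. Among the fractions $c/e$ of coprime positive integers with
\begin{equation}\label{crit}
c^2+e^2-mce\in\{0,1\}\qquad\text{and}\qquad c/e\le p/q,
\end{equation}
there is a largest one (see Section~\ref{sec:quiver}). We call its numerator $c$ the \emph{critical width}.

\begin{theorem}\label{main}
Let $K=\R$ or $\C$, let $G$ be an $r$-tree on $[p]$, and let $mp>q$. For $m$ samples in the model $\M(G,q)$, the following hold.
\begin{enumerate}
\item If $\Delta<0$, or if $\Delta\ge0$ and $r<c$, then almost surely $l_Y$ is proper and there is a unique MLE. Moreover, each non-empty closed submodel of $\M(G,q)$ almost surely has a unique MLE.
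\item If $\Delta\in\{0,d^2\}$ and $r\ge c$, then $l_Y$ is almost surely bounded, but with positive probability it is not proper.
\item In the remaining cases, $l_Y$ is almost surely unbounded.
\end{enumerate}
\end{theorem}

For $r=p-1$, these are the cases of unique, non-unique and non-existent MLEs in Theorem~\ref{dm}. For $r=0$ only case (1) occurs, which recovers \cite[Theorem~1.5]{DM}. Every undirected graph of treewidth at most $r$ is contained in an $r$-tree. Hence (1) also covers all such row graphs, with any further closed constraints on either factor.

Here are two instances of the critical width.
\begin{itemize}
\item Two $7\times4$ samples never suffice in the unrestricted model. Here $c/e=3/2$, so they give a unique MLE for bandwidth $r\le2$ and an unbounded likelihood for $r\ge3$.
\item For $m=3$ and $p>q$, the relevant fractions are the Fibonacci ratios $3/1$, $8/3$, $21/8$, $55/21,\dots$. Three $53\times20$ samples suffice exactly when $r\le20$.
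\end{itemize}

\begin{corollary}\label{thresh}
Let $G$ be an $r$-tree on $[p]$, let $p\ne q$, and put
$$
m_*=\max\big\{\lceil q/p\rceil,\ \min\{r+1,\lceil p/q\rceil\}\big\}.
$$
All three thresholds of $\M(G,q)$ equal $m_*$ if $m=m_*$ falls under case (1), and all three equal $m_*+1$ if it falls under case (3). Otherwise $\mlt_b=m_*$ and $\mlt_u\le m_*+1$.
\end{corollary}

\begin{corollary}\label{tall}
Let $G$ be an $r$-tree on $[p]$, with $p>q$ and $p>rq$. For every DAG $H$ on $[q]$, the model $\M(G,H)$ has $\mlt_b=\mlt_e=\mlt_u=r+1$.
\end{corollary}

We do not decide existence and uniqueness for every graph in case (2). The answer for complete graphs does not carry over: Example~\ref{ex1} shows that deleting one edge can destroy almost sure existence.

\subsection{Arbitrary pairs of graphs}
A \emph{pair} $(I,J)$ will always consist of non-empty subsets $I\subseteq[p]$ and $J\subseteq[q]$. Its \emph{excess} is
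$$
\sigma(I,J)=|I|/p+|J|/q-1.
$$
For $i\in I$, let $\kappa_I(i)$ be the largest number of vertex-disjoint directed paths in $G$ that start outside $I$ and end in $\pa(i)$. A single vertex counts as a path. Define $\kappa_J(j)$ in the same way from $H$, and set
$$
\rho(I,J)=\min_{\substack{\emptyset\ne I'\subseteq I\\ \emptyset\ne J'\subseteq J}}
\frac{\sum_{i\in I'}\kappa_I(i)+\sum_{j\in J'}\kappa_J(j)}{|I'|\,|J'|}.
$$
Let $\rho$ be the maximum of $\rho(I,J)$ over the pairs with $\sigma>0$, and $\bar\rho$ the maximum over the pairs with $\sigma\ge0$.

\begin{theorem}\label{general}
Let $G$ and $H$ be any DAGs on $[p]$ and $[q]$, and consider $\M(G,H)$.
\begin{enumerate}
\item The threshold $\mlt_b$ is the same over $\R$ and $\C$, and it equals $\lfloor\rho\rfloor$ or $\lfloor\rho\rfloor+1$.
\item If $m>\bar\rho$, then almost surely $l_Y$ is proper and an MLE exists.
\item If $\gcd(p,q)=1$, then $\mlt_e=\mlt_b$.
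\end{enumerate}
\end{theorem}

Both values in (1) occur, and finitely many rank computations decide between them (Remark~\ref{both}). Example~\ref{ex2} shows that $\mlt_e-\mlt_b$ is unbounded already for $q=2$.

\subsection{Organization}
Section~\ref{sec:blocks} develops a replacement for the Hilbert--Mumford criterion. Section~\ref{sec:quiver} collects what we need about the Kronecker quiver. We prove Theorem~\ref{main} and its corollaries in Section~\ref{sec:trees}, and Theorem~\ref{general} in Section~\ref{sec:pairs}. Section~\ref{sec:ex} contains the two examples.

\section{Zero blocks and the likelihood}\label{sec:blocks}

For $A\in\A(G)$, let $U_I(A)\subseteq\C^p$ be the span of the rows of $A$ indexed by $I$. Let $X_I$ be the Zariski closure, in the complex Grassmannian, of the set of all $U_I(A)$ with $A$ complex. Rescaling rows does not change their span, so
\begin{equation}\label{dimX}
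\dim X_I\le\sum_{i\in I}|\pa(i)| .
\end{equation}
Define $U_J(B)$ and $X_J$ likewise from $H$. The symbol $\perp$ refers to the bilinear form $u^\top v$. Real subspaces are identified with their complexifications.

\begin{definition}
A \emph{zero block} of $Y$ of type $(I,J)$ is a point $(U,W)\in X_I\times X_J$ such that $Y_tW\subseteq U^\perp$ for all $t$. It is \emph{attained} over $K$ if $U=U_I(A)$ and $W=U_J(B)$ for some $A\in\A(G)$ and $B\in\A(H)$ over $K$. In that case all $AY_tB^\top$ vanish on $I\times J$. The pair $(I,J)$ is \emph{$m$-solvable} if the tuples with a zero block of this type attained over $\C$ are Zariski dense in $\Mat_{p,q}^m(\C)$.
\end{definition}

\begin{lemma}\label{scale}
Suppose $Y$ has a zero block of type $(I,J)$ attained over $K$. If $\sigma(I,J)>0$, then $l_Y$ is unbounded. If $\sigma(I,J)=0$, then $l_Y$ is not proper.
\end{lemma}

\begin{proof}
Multiply the rows of $A$ in $I$ by $\theta$ and the rows of $B$ outside $J$ by $\theta^{-1}$, and let $\theta\to\infty$. The matrices $AY_tB^\top$ stay bounded, so $l_Y=mpq\,\sigma(I,J)\log\theta+O(1)$. Meanwhile the trace of $A^\dag A\otimes B^\dag B$ tends to infinity.
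\end{proof}

For a converse, we degenerate the two factors to flags, as is done for the unrestricted model in \cite{ST,DKH}. We must also keep track of the subspaces that the graphs allow.

\begin{lemma}\label{degen}
Let $Y^\nu\to Y\ne0$. Let $\Psi^\nu\in\M(G,H)$ be a sequence with no subsequence that converges in $\M(G,H)$. If $l_{Y^\nu}(\Psi^\nu)$ is bounded below, then $Y$ has a zero block with $\sigma\ge0$. If $l_{Y^\nu}(\Psi^\nu)\to\infty$, then $Y$ has one with $\sigma>0$.
\end{lemma}

\begin{proof}
We pass to subsequences freely and mostly omit $\nu$. Write $\Psi=s\,A^\dag A\otimes B^\dag B$ with $s>0$ and $|\det A|=|\det B|=1$. Put $N=\sum_t\|AY_t^\nu B^\top\|^2$. Then
$$
l_{Y^\nu}(\Psi)=\tfrac{mpq}2\log s-\tfrac12sN\le{\rm const}-\tfrac{mpq}2\log N .
$$
So $N$ is bounded, and $N\to0$ under the second hypothesis. If $(A,B)$ were bounded, $N$ would have a positive limit and $s$ would stay in a compact subset of $(0,\infty)$. Then $\Psi$ would converge. Hence $(A,B)\to\infty$.

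Take singular value decompositions of $A$ and $B$, and assume that their unitary factors converge. Let $\alpha_1\ge\dots\ge\alpha_p$ and $\beta_1\ge\dots\ge\beta_q$ be the logarithms of the singular values. Each list sums to zero. Let $u_1,\dots,u_p$ and $w_1,\dots,w_q$ be the limits of the rows of the right unitary factors. We may assume that each gap between consecutive $\alpha$'s or $\beta$'s is bounded or tends to infinity. Call $a$ a \emph{break} of $\alpha$ if $a=p$ or $\alpha_a-\alpha_{a+1}\to\infty$, and similarly for $\beta$. There is a break $a<p$ or a break $b<q$.

Let $a$ be a break. Then $\exp(-\alpha_1-\dots-\alpha_a)\bigwedge^aA$ converges to a matrix of rank one whose row space is spanned by $u_1\wedge\dots\wedge u_a$. The rows of $\bigwedge^aA$ are the Pl\"ucker vectors of the spaces $U_I(A)$ with $|I|=a$. Choosing a row with non-zero limit shows that $U_a={\rm span}(u_1,\dots,u_a)$ lies in some $X_I$. Likewise $W_b={\rm span}(w_1,\dots,w_b)$ lies in some $X_J$ for each break $b$.

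Replace the $\alpha$'s and $\beta$'s by their averages over the runs between consecutive breaks. This changes them by $O(1)$ and preserves their sums. If $a,b$ are breaks and $(U_a,W_b)$ is not a zero block, then $u_i^\top Y_tw_j\ne0$ for some $i\le a$, $j\le b$ and $t$. Therefore
\begin{equation}\label{ab}
\alpha_a+\beta_b\le\tfrac12\log N+O(1).
\end{equation}

Consider the step function $g(x)=\alpha_{\lceil px\rceil}+\beta_{\lceil q(1-x)\rceil}$, for $x\in(0,1)$ with $pqx\notin\mathbb Z$. Its integral is zero. Each of its values is $\alpha_a+\beta_b$ for breaks $a>px$ and $b>q(1-x)$, and these satisfy $a/p+b/q>1$. Suppose that $Y$ has no zero block with $\sigma>0$. Then \eqref{ab} gives $g\le\frac12\log N+O(1)$. This excludes $N\to0$ and proves the second assertion.

It also shows that $g$ is bounded above. Since $g$ has integral zero and steps of length at least $1/(pq)$, it is bounded. By symmetry, assume there is a break $a<p$. At $x=a/p$ the first summand of $g$ has an unbounded jump, so the second must have one too. Thus $b=q(1-a/p)$ is a break. Just to the left of $a/p$ we have $g=\alpha_a+\beta_{b+1}$, and so $\alpha_a+\beta_b\to\infty$. By \eqref{ab}, $(U_a,W_b)$ is a zero block. Its excess is zero.
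\end{proof}

\begin{proposition}\label{criterion}
Over $\R$ or $\C$, the function $l_Y$ is almost surely bounded if and only if no pair with $\sigma>0$ is $m$-solvable. It is almost surely proper if and only if no pair with $\sigma\ge0$ is $m$-solvable.
\end{proposition}

\begin{proof}
The triples $(U,W,Y)$ with $(U,W)$ a zero block of type $(I,J)$ form a vector bundle over $X_I\times X_J$. The attained blocks are dense in it. So if $(I,J)$ is not $m$-solvable, all tuples with a zero block of this type lie in a proper subvariety. The $K$-points of this subvariety form a null set. Both ``if'' statements now follow from Lemma~\ref{degen}.

Let $Z=(Z_t)$ range over the tuples that vanish on $I\times J$. The pair $(I,J)$ is $m$-solvable exactly when the map
\begin{equation}\label{Phi}
\Phi(A,B,Z)=(A^{-1}Z_tB^{-\top})_{t\in[m]}
\end{equation}
is dominant. Its domain is a Zariski open subset of a vector space, and it is defined over $\R$. If it is dominant, its differential is onto at some real point. The image of the $K$-points then has non-empty interior, and Lemma~\ref{scale} gives both ``only if'' statements.
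\end{proof}

\section{Representations of the Kronecker quiver}\label{sec:quiver}

We view $Y$ as a complex representation of the $m$-Kronecker quiver, of dimension $(p,q)$. A subrepresentation is a pair of subspaces $(L,W)$ with $Y_tW\subseteq L$ for all $t$. The \emph{slope} of a non-zero representation of dimension $(h,b)$ is $h/b\in[0,\infty]$. A representation is \emph{stable} if all its proper non-zero subrepresentations have larger slope. Equivalently, all its proper non-zero quotients have smaller slope. The Euler form is
$$
\langle(h,b),(h',b')\rangle=hh'+bb'-mbh'.
$$
We use one consequence of the work of Kac and Schofield \cite{Kac,Sch}, explained in \cite[Sections~5 and~6]{DM}: if a dimension vector $R$ satisfies $\langle R,R\rangle=1$, then a generic representation of dimension $R$ is stable.

Assume $mp>q$. We have $\Delta=0$ only when $m=2$ and $p=q$, and then $c/e=1/1$. The next lemma describes the case $\Delta>0$. In both cases, $p/q=c/e$ if and only if $\Delta\in\{0,d^2\}$.

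\begin{lemma}\label{roots}
Let $mp>q$ and $\Delta>0$. The largest fraction $c/e$ in \eqref{crit} exists. Put $R=(c,e)$. There is a dimension vector $R'=(c',e')$ with the following properties.
\begin{enumerate}
\item $c/e\le p/q<c'/e'$ and $c'e-ce'=1$.
\item $\langle R,R\rangle=\langle R',R'\rangle=1$, $\langle R,R'\rangle=0$ and $\langle R',R\rangle=m$.
\item Either $c=1$, or $R=(m,1)$, or $c,c'\ge2$ and $cc'\ge2m$. If $p>q$, then $c\ge m$.
\item For generic $Y$, every non-zero subrepresentation has slope at least $c/e$, and every non-zero quotient has slope at most $c'/e'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $m=1$ we have $R=(1,1)$, and we take $R'=(1,0)$. For $m\ge2$, define $f_0=0$, $f_1=1$ and $f_{n+2}=mf_{n+1}-f_n$. This sequence is increasing, and $f_{n+1}^2-f_nf_{n+2}=1$. The usual descent $(x,y)\mapsto(y,my-x)$ for $x>y>0$ shows that the non-negative solutions of $x^2+y^2-mxy=1$ are $(f_{n+1},f_n)$ and $(f_n,f_{n+1})$.

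The slopes of the first family decrease from $\infty$ to the larger root of $z^2-mz+1$. Those of the second increase from $0$ to the smaller root. Since $\Delta>0$, the number $p/q$ lies outside the closed interval between the roots. Also $p/q>1/m$. So $p/q$ lies between two consecutive slopes as in (1), with
$$
(R,R')=\begin{cases}
\big((f_{n+2},f_{n+1}),(f_{n+1},f_n)\big)\text{ for some }n\ge0&\text{if }p>q,\\
\big((f_n,f_{n+1}),(f_{n+1},f_{n+2})\big)\text{ for some }n\ge1&\text{if }p<q.
\end{cases}
$$
Properties (1)--(3) follow by substitution.

By (1), we have $(p,q)=uR+vR'$ with integers $u\ge1$ and $v\ge0$. A direct sum of $u$ stable representations of dimension $R$ and $v$ of dimension $R'$ satisfies the slope bounds in (4). Having a subrepresentation of a given dimension is a Zariski closed condition, so the bounds hold generically.
\end{proof}

\section{Models with an $r$-tree factor}\label{sec:trees}

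In this section, $G$ is an $r$-tree and $H$ is complete. Until the proofs of the corollaries, we assume $mp>q$.

\subsection{At or above the critical width}

\begin{proof}[Proof of Theorem~\ref{main}, parts (2) and (3)]
Let $\mathcal S$ be the set of tuples over $K$ that have a subrepresentation $(L,W)$ of dimension $(c,e)$ defined over $K$. If $\Delta=0$, then $\mathcal S$ contains all $(Y_1,Y_2)$ for which $Y_1^{-1}Y_2$ has an eigenvalue in $K$. So $\mathcal S$ has positive measure.

If $\Delta>0$, we claim that $\mathcal S$ has full measure. Fix a stable representation $V$ of dimension $R$ with real entries. A morphism $V\to Y$ is a solution of $mpe$ homogeneous linear equations in $pc+qe$ unknowns. Since $pc+qe-mpe=\langle R,uR+vR'\rangle=u\ge1$, there is a non-zero morphism over $K$. If it were not injective, its image would have slope less than $c/e$. For generic $Y$ this contradicts Lemma~\ref{roots}(4), and the claim follows.

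The set $\mathcal S$ is semialgebraic and invariant under $\GL_p(K)$. For fixed $L$ and almost all $g\in\GL_p(K)$, no Pl\"ucker coordinate of $gL$ vanishes. By Fubini's theorem, for almost all $Y\in\mathcal S$ we can therefore choose $L$ with no vanishing Pl\"ucker coordinate. Any $c$ coordinate functions then form a basis of $L^*$.

Since $r\ge c$, each vertex $i>c$ has at least $c$ parents. So there is $A\in\A(G)$ whose last $p-c$ rows annihilate $L$. Choose $B\in\GL_q(K)$ with $e$ rows spanning $W$. This gives an attained zero block of excess $e/q-c/p$. The excess is zero in case (2) and positive in case (3), and we apply Lemma~\ref{scale}. Boundedness in case (2) follows from Theorem~\ref{dm}, because $\M(G,q)\subseteq\M(p,q)$.
\end{proof}

\subsection{Below the critical width}
In the next proposition, condition (A) governs properness. Condition (B) is needed for uniqueness. The incidence count is in the style of \cite{Sch}.

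\begin{proposition}\label{count}
Assume the hypothesis of Theorem~\ref{main}(1), and let $Y$ lie outside a suitable proper subvariety. Let $(L,W)$ be a subrepresentation of dimension $(h,b)$ with $b>0$, $h<p$ and $h/b\le p/q$. Let $U\in X_I$ satisfy $U\subseteq L^\perp$, and put $a=|I|$. Then neither of the following holds:
\begin{enumerate}
\item[(A)] $a=p-h$;
\item[(B)] $\Delta\ge0$, $r\ge1$, $h/b<p/q$ and $2a\ge p-h$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $I,h,b$ satisfying (A) or (B), so that $a\ge1$. Suppose that such $U,L,W$ exist for a Zariski dense set of $Y$. Given $(U,W)$, the condition $Y_tW\subseteq U^\perp$ has codimension $mab$. By \eqref{dimX},
\begin{equation}\label{c1}
a\min(r,p-a)+b(q-b)\ge mab .
\end{equation}
Given $U$, the subspace $L\subseteq U^\perp$ has $h(p-a-h)$ parameters. The condition $Y_tW\subseteq L$ has codimension $mb(p-h)$. So $ra+h(p-a-h)+b(q-b)\ge mb(p-h)$, that is,
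\begin{equation}\label{c2}
\chi:=\langle(h,b),(p-h,q-b)\rangle\ge a(h-r).
\end{equation}
The slope condition gives
\begin{equation}\label{c3}
p-h\ge\frac pq(q-b),\qquad\text{with strict inequality under (B).}
\end{equation}

If $\Delta<0$, then (A) holds. Now \eqref{c1} and \eqref{c3} give $m\le h/b+(q-b)/(p-h)\le p/q+q/p$, a contradiction. If $r=0$, then (A) holds again, and $ma\le q-b\le aq/p$ contradicts $mp>q$. So assume $\Delta\ge0$ and $1\le r<c$. Then $c\ge2$, which forces $m\ge2$ and $\Delta>0$. Lemma~\ref{roots}(3) leaves two cases.

Suppose $R=(m,1)$. Then $p/q\ge m\ge2$ and $r\le m-1$, so $mb-r\ge b$. By \eqref{c1}, $a\le q-b$. By \eqref{c3}, $p-h\ge2a$, with strict inequality under (B). This contradicts both (A) and (B).

Suppose $c,c'\ge2$ and $cc'\ge2m$. By Lemma~\ref{roots}(1) and (4), and by \eqref{c3}, we can write
$$
(h,b)=xR+yR',\qquad(p-h,q-b)=x'R+y'R'
$$
with integers $x\ge1$ and $y,x',y'\ge0$. Under (B) we also have $y'\ge1$. By Lemma~\ref{roots}(2), $\chi=xx'+yy'+myx'$. Further,
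$$
h-r\ge(x-1)c+1+yc'\ge x+yc'>0 .
$$
Hence
$$
(p-h)(h-r)\ge(x'c+y'c')(x+yc')\ge2\chi+2xy'.
$$
Under (A), inequality \eqref{c2} now gives $\chi>0$ and $\chi\ge2\chi$. Under (B), it gives $2\chi\ge(p-h)(h-r)>2\chi$. Both are impossible.
\end{proof}

\subsection{Uniqueness}
We cannot appeal to geodesic convexity. Instead we compare the derivatives of the likelihood with respect to the data at two maximizers. This principle is used by Cox \cite{Cox}, and in combination with Rademacher's theorem by Wang \cite{Wang}. Here it produces an indefinite matrix supported on the graph, which the following lemma controls.

\begin{lemma}\label{inertia}
Let $G$ be perfect. Let $\Omega$ be a Hermitian matrix that vanishes at the non-edges of $G$ and has exactly $a\ge1$ positive eigenvalues. Then there are $I$ with $|I|=a$ and $U\in X_I$ such that $U\subseteq(\ker\Omega)^\perp$.
\end{lemma}

\begin{proof}
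For small $\varepsilon>0$, the matrix $\Omega_\varepsilon=\Omega-\varepsilon\,{\rm Id}$ has $a$ positive eigenvalues and no vanishing principal minor. Perform symmetric Gaussian elimination in the order $p,p-1,\dots,1$. As each $\pa(i)$ is a clique, the zeros at non-edges are preserved. We obtain $\Omega_\varepsilon=A_\varepsilon^\dag D_\varepsilon A_\varepsilon$ with $A_\varepsilon\in\A(G)$ and $D_\varepsilon$ real diagonal.

Let $I$ index the $a$ positive entries of $D_\varepsilon$. Then $\Omega_\varepsilon$ is negative definite on $U_I(A_\varepsilon)^\perp$. Along a sequence $\varepsilon\to0$, the set $I$ is constant and $U_I(A_\varepsilon)$ converges to some $U\in X_I$. The form $\Omega$ is negative semidefinite on $U^\perp$, and hence on $U^\perp+\ker\Omega$. Such a subspace has dimension at most $p-a=\dim U^\perp$. So $\ker\Omega\subseteq U^\perp$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, part (1)]
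If $\Delta<0$, we replace $G$ by the complete graph, which only strengthens the assertion. Let $\mathcal O$ be the open set of full measure on which Proposition~\ref{count} holds. A zero block $(U,W)$ with $\sigma\ge0$ would satisfy (A) with $L=U^\perp$. So no $Y\in\mathcal O$ has such a block, and $l_Y$ is proper by Lemma~\ref{degen}.

Fix a non-empty closed submodel $\mathcal C$, and put $\varphi(Y)=\max_{\mathcal C}l_Y$ for $Y\in\mathcal O$. Each point of $\mathcal O$ has a neighborhood on which all maximizers lie in one compact set. Otherwise Lemma~\ref{degen} would apply to a sequence of maximizers, since $\varphi$ is locally bounded below. Therefore $\varphi$ is locally Lipschitz, and so it is differentiable almost everywhere.

Let $Y\in\mathcal O$ be a point of differentiability, and let $\Psi=\Psi_1\otimes\Psi_2$ and $\Psi'=\Psi_1'\otimes\Psi_2'$ be maximizers. The smooth function $Z\mapsto l_Z(\Psi)$ lies below $\varphi$ and touches it at $Y$. So the two have the same gradient at $Y$. The same holds for $\Psi'$, and we obtain $\Psi_1Y_t\Psi_2^\top=\Psi_1'Y_t(\Psi_2')^{\top}$ for all $t$. Equivalently,
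$$
EY_t=Y_tF,\qquad\text{where }E=\Psi_1^{-1}\Psi_1',\quad F=\Psi_2^\top(\Psi_2')^{-\top}.
$$
Both $E$ and $F$ are diagonalizable with positive eigenvalues. Their eigenspaces decompose $Y$ into a direct sum of subrepresentations $(L_\lambda,W_\lambda)$, of dimensions $(h_\lambda,b_\lambda)$. Here $L_\lambda$ is the kernel of $\Omega_\lambda=\Psi_1'-\lambda\Psi_1$, which vanishes at the non-edges of $G$. If only one summand is non-zero, then $\Psi=\Psi'$. Suppose there are at least two.

If all non-zero summands have slope $p/q$, take the one with the smallest $\lambda$. Then $\Omega_\lambda$ is positive semidefinite of rank $p-h_\lambda>0$. Lemma~\ref{inertia} gives a configuration of type (A).

Otherwise some summand has $h_\lambda/b_\lambda<p/q$, and in particular $b_\lambda>0$ and $h_\lambda<p$. If $\Delta<0$, then $G$ is complete and every non-zero subspace lies in some $X_I$. If $r=0$, then $\Omega_\lambda$ is diagonal and $L_\lambda^\perp$ is a coordinate subspace. In both cases $U=L_\lambda^\perp$ gives (A). In the remaining case, one of $\pm\Omega_\lambda$ has at least $(p-h_\lambda)/2$ positive eigenvalues, and Lemma~\ref{inertia} gives (B).

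Each possibility contradicts Proposition~\ref{count}. Hence $\Psi=\Psi'$.
\end{proof}

\subsection{Maximum likelihood thresholds}

\begin{proof}[Proof of Corollary~\ref{thresh}]
Let $m<m_*$. Either $mp<q$, or $m\le r$ and $m<p/q$. In the second case $c/e=m/1$, and case (3) applies. So $l_Y$ is almost surely unbounded.

Let $m>m_*$, so that $mp>q$. If $m>\lceil p/q\rceil$, then $m>p/q+q/p$ because $p\ne q$, and so $\Delta<0$. Otherwise $p>q$ and $m>r+1$. Then either $\Delta<0$, or $c\ge m>r$ by Lemma~\ref{roots}(3). Thus case (1) applies to every $m>m_*$. The behavior at $m_*$ is given by Theorem~\ref{main}, or by the elementary case $m_*p=q$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{tall}]
If $m\ge r+1$, then $\Delta<0$ or $c\ge m>r$. So Theorem~\ref{main}(1) applies to the closed submodel $\M(G,H)$ of $\M(G,q)$. If $m\le r$, each vertex $i>m$ has at least $m$ parents. Almost surely, some $A\in\A(G)$ has its last $p-m$ rows annihilating the first column of every sample. With $B={\rm Id}$, this is an attained zero block of excess $1/q-m/p>0$.
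\end{proof}

\section{Models given by two arbitrary graphs}\label{sec:pairs}

Fix a pair $(I,J)$. We compute the differential of the map $\Phi$ in \eqref{Phi}. A first-order variation satisfies
$$
A\,\delta Y_t\,B^\top=\delta Z_t-(\delta A\,A^{-1})Z_t-Z_t(\delta B\,B^{-1})^\top .
$$
Since $\delta Z_t$ is arbitrary outside $I\times J$, only the entries in $I\times J$ matter for surjectivity. For $i\in I$, let $V_i\subseteq\C^{I^c}$ be the row space of the submatrix of $A^{-1}$ with rows $\pa(i)\cup\{i\}$ and columns $I^c$. Define $V_j'\subseteq\C^{J^c}$ similarly from $B$. Put $P_{jt}=(Z_t)_{I^c,j}$ and $Q_{it}=(Z_t)_{i,J^c}$. These vectors can be chosen independently of each other and of $A,B$. The differential is onto exactly when the map
$$
T:\bigoplus_{i\in I}V_i\oplus\bigoplus_{j\in J}V_j'\longrightarrow\C^{I\times J\times[m]},\qquad
T(x,z)_{ijt}=x_i\cdot P_{jt}+z_j\cdot Q_{it},
$$
is onto. Thus $(I,J)$ is $m$-solvable if and only if $T$ is onto for some $(A,B,P,Q)$, or equivalently for a generic one.

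\begin{lemma}\label{paths}
For generic $A$ and $B$, we have $\dim V_i=\kappa_I(i)$ and $\dim V_j'=\kappa_J(j)$.
\end{lemma}

\begin{proof}
Row $i$ of the identity $AA^{-1}={\rm Id}$ shows that the rows indexed by $\pa(i)$ already span $V_i$. Rescale $A$ to have unit diagonal. Then $(A^{-1})_{kl}$ is the sum of the weights of the paths from $l$ to $k$, where an arrow $u\to v$ has weight $-A_{vu}$. By Lindstr\"om's lemma \cite{Lin}, each minor of $A^{-1}$ is a signed sum over systems of vertex-disjoint paths. So $\dim V_i\le\kappa_I(i)$. Equality holds if the arrows of one largest system have weight $1$ and all others have weight $0$. Hence it holds generically.
\end{proof}

The map $T$ is a relative of the bipartite rigidity matrix of \cite{KNN}. Acyclic orientations serve as rank certificates for such matrices in \cite{Ber,BDGGL}. The nested sets in the next proof play that role. The point is that one spare sample always suffices to construct them.

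\begin{proposition}\label{sandwich}
If $(I,J)$ is $m$-solvable, then $m\le\rho(I,J)$. If $m+1\le\rho(I,J)$, then $(I,J)$ is $m$-solvable.
\end{proposition}

\begin{proof}
The coordinates of $T$ in $I'\times J'\times[m]$ involve only the $x_i$ with $i\in I'$ and the $z_j$ with $j\in J'$. Counting dimensions with Lemma~\ref{paths} gives the first statement.

Suppose $m+1\le\rho(I,J)$. Take $m+1$ copies of each cell of $I\times J$. By Hall's theorem, we can assign each copy to its row or its column so that row $i$ receives at most $\kappa_I(i)$ copies and column $j$ at most $\kappa_J(j)$. So the polytope of real matrices $(n_{ij})$ with
$$
0\le n_{ij}\le m+1,\qquad\sum_jn_{ij}\le\kappa_I(i),\qquad\sum_i(m+1-n_{ij})\le\kappa_J(j)
$$
is non-empty. Choose the point that minimizes $\sum n_{ij}^2$. For $t\in[m]$, put $D_t(i)=\{j\mid n_{ij}\ge t\}$.

For fixed $t$, the sets $D_t(i)$ are totally ordered by inclusion. Otherwise there are indices with $n_{ij},n_{i'j'}\ge t>n_{ij'},n_{i'j}$. Lowering the first two entries and raising the last two by the same small amount preserves all constraints. It also decreases the sum of squares, which is impossible. Define
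$$
\xi_{jt}=\#\{i'\mid j\in D_t(i')\},\qquad\eta_{it}=\tfrac12+\#\{i'\mid D_t(i')\supsetneq D_t(i)\}.
$$
Because the sets are nested, $\xi_{jt}>\eta_{it}$ if $n_{ij}\ge t$, and $\xi_{jt}<\eta_{it}$ otherwise.

Let $S_i=\{(j,t)\mid n_{ij}\ge t\}$ and $S_j'=\{(i,t)\mid n_{ij}<t\}$. For $n\in[0,m+1]$, at most $n$ elements $t\in[m]$ satisfy $t\le n$, and at most $m+1-n$ satisfy $t>n$. Hence $|S_i|\le\kappa_I(i)$ and $|S_j'|\le\kappa_J(j)$. By Lemma~\ref{paths}, for generic $A,B,P,Q$ all the maps
$$
V_i\to\C^{S_i},\quad x\mapsto(x\cdot P_{jt}),\qquad\qquad V_j'\to\C^{S_j'},\quad z\mapsto(z\cdot Q_{it})
$$
are onto. Replace $P_{jt}$ by $\theta^{\xi_{jt}}P_{jt}$ and $Q_{it}$ by $\theta^{\eta_{it}}Q_{it}$. Divide coordinate $(i,j,t)$ of $T$ by $\theta^{\max(\xi_{jt},\eta_{it})}$. As $\theta\to\infty$, the resulting map tends to the direct sum of the surjections above. So $T$ is onto for large $\theta$.
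\end{proof}

\begin{proof}[Proof of Theorem~\ref{general}]
The criterion in Proposition~\ref{criterion} does not depend on $K$. Combined with Proposition~\ref{sandwich}, it shows that $l_Y$ is almost surely bounded for $m>\rho$ and almost surely proper for $m>\bar\rho$. It also shows that $l_Y$ is unbounded with positive probability for $1\le m\le\rho-1$. This proves (1) and (2).

If $\gcd(p,q)=1$, the equation $q|I|+p|J|=pq$ has no solution with $I$ and $J$ non-empty. So no pair has excess zero. By Proposition~\ref{criterion}, almost sure boundedness then implies almost sure properness, which proves (3).
\end{proof}

\begin{remark}\label{both}
The generic ranks of the maps $T$ determine $\mlt_b$ exactly, and both values in Theorem~\ref{general}(1) occur. For $q=1$, the number $\rho$ is the largest in-degree of $G$, and $\mlt_b=\rho+1$. For $\M(12,8)$, let $I$ and $J$ consist of the last five vertices. Then $\sigma(I,J)=1/24$ and $\rho(I,J)=7/5+3/5=2$. Theorem~\ref{dm} gives $\mlt_b=2$, so here $\mlt_b=\lfloor\rho\rfloor$.
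\end{remark}

\section{Bounded likelihoods without a maximum}\label{sec:ex}

In this section $K=\R$. The first example lies in case (2) of Theorem~\ref{main}.

\begin{example}\label{ex1}
Let $(p,q,m)=(4,2,2)$, and let $G$ be the $2$-tree with $\pa(3)=\pa(4)=\{1,2\}$. This is the complete graph with one edge deleted. Assume that the $4\times4$ matrix $\mathbf Y=(Y_1\ Y_2)$ is invertible. For a column factor $\Psi_2$, put $S=\sum_tY_t\Psi_2Y_t^\top$. Then $\det S=(\det\mathbf Y)^2(\det\Psi_2)^2$.

Maximizing over $A$ amounts to regressing each vertex on its parents. The product of the four residual sums of squares is $\det S/(1-\gamma)$, where
$$
\gamma=\frac{\ell_{34}^2}{\ell_{33}\ell_{44}},\qquad\ell_{ij}=(S^{-1})_{ij}.
$$
So the maximum over $A$ equals ${\rm const}+2\log(1-\gamma)$.

Let $Z_i$ be the $2\times2$ matrix whose columns are the two halves of column $i$ of $\mathbf Y^{-1}$. Then $\ell_{ij}=\operatorname{Tr}(Z_i^\top\Psi_2^{-1}Z_j)$ is a linear form in $\Psi_2^{-1}$. Choose $\mathbf Y$ with $Z_3={\rm Id}$ and $Z_4=\left(\begin{smallmatrix}1&1\\0&2\end{smallmatrix}\right)$. The forms $\ell_{33},\ell_{34},\ell_{44}$ are then represented by
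$$
\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&1/2\\1/2&2\end{pmatrix},\qquad\begin{pmatrix}2&2\\2&4\end{pmatrix}.
$$
These matrices are positive definite and linearly independent, and this persists for nearby data. So the three forms are positive coordinates on the open cone $\PD_2$. We can always decrease $\gamma$ by lowering $\ell_{34}$ alone, and no MLE exists. Together with Theorem~\ref{main}, this gives $\mlt_b=2$ and $\mlt_e=\mlt_u=3$. In contrast, the larger model $\M(4,2)$ has $\mlt_e=2$.
\end{example}

\begin{example}\label{ex2}
Let $n\ge2$ and $p=2n$. Let $G$ have an arrow from each of $1,\dots,n$ to each of $n+1,\dots,2n$, and no others. Let $H$ have two vertices and no arrow. We claim that
$$
\mlt_b=\lfloor n/2\rfloor+1,\qquad\mlt_e=n+1 .
$$
As $B$ is diagonal, $(I,J)$ is $m$-solvable exactly when $|\pa(i)|\ge m|J|$ for all $i\in I$. So there is an $m$-solvable pair with $\sigma>0$ exactly when $2m\le n$, and one with $\sigma\ge0$ exactly when $m\le n$. By Proposition~\ref{criterion}, it remains to show that existence fails with positive probability for $m=n$.

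For $k=1,2$, let $y_{ik}=((Y_t)_{ik})_t\in\R^n$. Let $C_k$ be the matrix with columns $y_{1k},\dots,y_{nk}$, which we assume invertible. Put $S_k=C_k^\top C_k$, and $\delta_i=C_1^{-1}y_{i1}-C_2^{-1}y_{i2}$ for $i>n$. Normalize the column factor as ${\rm diag}(1-s,s)$ with $0<s<1$. The residual sum of squares at a vertex $i>n$ is
$$
s(1-s)\,\delta_i^\top\big(sS_1^{-1}+(1-s)S_2^{-1}\big)^{-1}\delta_i .
$$
Hence the maximum of $l_Y$ over $A$ is ${\rm const}-m\Lambda(s)$, where
$$
\Lambda(s)=\sum_{i\le n}\log\big((1-s)(S_1)_{ii}+s(S_2)_{ii}\big)+\sum_{i>n}\log\Big(\delta_i^\top\big(sS_1^{-1}+(1-s)S_2^{-1}\big)^{-1}\delta_i\Big).
$$
Where all $\delta_i\ne0$, this expression is jointly smooth in the data and in $s$ on the closed interval $[0,1]$. Choose data with $S_1={\rm diag}(\frac12,1,\dots,1)$, $S_2={\rm Id}$ and every $\delta_i=(0,\dots,0,1)^\top$. Then $\Lambda(s)=\log\frac{1+s}2$. For all nearby data we still have $\Lambda'>0$ on $[0,1]$. So $\Lambda$ has no minimum on $(0,1)$, and no MLE exists.
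\end{example}

\begin{thebibliography}{99}

\bibitem{AKRS} C.~Am\'endola, K.~Kohn, P.~Reichenbach and A.~Seigal, {\it Invariant theory and scaling algorithms for maximum likelihood estimation}, SIAM J. Appl. Algebra Geom.~{\bf 5} (2021); arXiv:2003.13662.

\bibitem{Ber} D.~I.~Bernstein, {\it Completion of tree metrics and rank 2 matrices}, Linear Algebra Appl.~{\bf 533} (2017), 1--13.

\bibitem{BDGGL} J.~Brakensiek, M.~Dhar, J.~Gao, S.~Gopi and M.~Larson, {\it Rigidity matroids and linear algebraic matroids with applications to matrix completion and tensor codes}, arXiv:2405.00778.

\bibitem{Buhl} S.~L.~Buhl, {\it On the existence of maximum likelihood estimators for graphical Gaussian models}, Scand. J. Statist.~{\bf 20} (1993), 263--270.

\bibitem{Cox} G.~Cox, {\it Almost sure uniqueness of a global minimum without convexity}, Ann. Statist.~{\bf 48} (2020); arXiv:1803.02415.

\bibitem{DM} H.~Derksen and V.~Makam, {\it Maximum likelihood estimation for matrix normal models via quiver representations}, SIAM J. Appl. Algebra Geom.~{\bf 5} (2021); arXiv:2007.10206.

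\bibitem{DMW} H.~Derksen, V.~Makam and M.~Walter, {\it Maximum likelihood estimation for tensor normal models via castling transforms}, Forum Math. Sigma~{\bf 10} (2022); arXiv:2011.03849.

\bibitem{DFKP} M.~Drton, C.~Fox, A.~K\"aufl and G.~Pouliot, {\it The maximum likelihood threshold of a path diagram}, Ann. Statist.~{\bf 47} (2019); arXiv:1805.05485.

\bibitem{DKH} M.~Drton, S.~Kuriki and P.~Hoff, {\it Existence and uniqueness of the Kronecker covariance MLE}, Ann. Statist.~{\bf 49} (2021); arXiv:2003.06024.

\bibitem{FM} C.~Franks and V.~Makam, {\it iPCA and stability of star quivers}, arXiv:2302.09658.

\bibitem{Kac} V.~Kac, {\it Infinite root systems, representations of graphs and invariant theory}, Invent. Math.~{\bf 56} (1980), 57--92.

\bibitem{KNN} G.~Kalai, E.~Nevo and I.~Novik, {\it Bipartite rigidity}, Trans. Amer. Math. Soc.~{\bf 368} (2016); arXiv:1312.0209.

\bibitem{Lin} B.~Lindstr\"om, {\it On the vector representations of induced matroids}, Bull. London Math. Soc.~{\bf 5} (1973), 85--90.

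\bibitem{Sch} A.~Schofield, {\it General representations of quivers}, Proc. London Math. Soc.~(3)~{\bf 65} (1992), 46--64.

\bibitem{ST} I.~Soloveychik and D.~Trushin, {\it Gaussian and robust Kronecker product covariance estimation: existence and uniqueness}, J. Multivariate Anal.~{\bf 149} (2016); arXiv:1512.00336.

\bibitem{Wang} H.~Wang, {\it Almost-sure uniqueness of the Gaussian location NPMLE}, arXiv:2609.23903.

\bibitem{ZK} W.~Zhan and M.~Katzfuss, {\it Tensor covariance estimation via Kronecker-structured sparse inverse Cholesky}, arXiv:2608.14887.

\end{thebibliography}
\end{document}
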